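\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A Short Proof of Asymptotic Normality and Efficiency for Surrogate Representation Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Surrogate Representation Inference (SRI; \citealp{nakamura}) estimates the covariate-adjusted mean of a text-based outcome from a partially annotated corpus. Its main theorem states that a cross-fitted estimator with four nuisance functions is asymptotically normal and efficient. Existing proofs for such estimators analyze an empirical process term and a second-order remainder by separate calculations. In this paper, I replace both calculations with one three-term identity. The starting point is that, under the assumptions of SRI, the true outcome model equals the label itself. The estimator can therefore be compared, observation by observation, with an oracle that sees every label. The proof takes less than a page and uses only elementary inequalities and the classical central limit theorem. It gives the full theorem under slightly weaker conditions, and the same starting point yields a short proof of efficiency.
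\end{abstract}

\section{Introduction}
Researchers who study texts or images can usually afford to annotate only a small part of their data. \citet{nakamura} proposed \emph{Surrogate Representation Inference} (SRI) for this setting. The method learns a representation of the text that predicts both the annotation and the predictor of interest, and inserts the fitted functions into a cross-fitted estimating equation. The main theorem of that paper (its Theorem~2) states that the resulting estimator is asymptotically normal. Its Theorem~1 identifies the limiting variance as the semiparametric efficiency bound.

The original argument is long. It derives an influence function by point-mass contamination and places four components of that function in the tangent space. It then applies a von Mises expansion, bounds four pieces of the empirical process term, and recombines three pieces of the remainder.

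I give a direct proof of both results in two steps. First, the label is a function of the text, so every surrogate representation determines the label. The SRI score at the true nuisance functions is therefore the usual score for a fully observed outcome. Second, I subtract this score from the fitted score and multiply by the fitted propensity score. Exactly three terms remain, and both the bias and the variance can be read from them.

Section~\ref{sec:example} shows the idea in an example. Section~\ref{sec:main} states the results, Section~\ref{sec:noisy} discusses noisy annotations, and Section~\ref{sec:conclusion} concludes. All proofs appear in Appendix~\ref{app}.

\medskip
\noindent\textbf{Related Literature.}
The SRI score belongs to the family of scores for surrogate outcomes studied by \citet{athey}, \citet{chen}, and \citet{liu}. \citet{chen} obtain asymptotic normality by adapting the general theory of \citet{dml}. \citet{liu}, like \citet{nakamura}, use the decomposition into an empirical process term and a remainder, which is reviewed by \citet{kennedy}. Either route needs one calculation for the mean of the fitted score and another for its $L^2$ error.

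The closest argument to mine is the textbook comparison of the cross-fitted augmented inverse probability weighting (AIPW) estimator with its oracle version \citep{wager}. That argument concerns a fully observed outcome and two nuisance functions. From it and from \citet{dml}, I borrow the device of conditioning on the training data and bounding centered terms by their variance and product terms by the Cauchy--Schwarz inequality. \citet[Appendix~E]{elkhoury} also note that product terms need only an $L^1$ bound. The AIPW score and its efficiency are due to \citet{rrz} and \citet{hahn}. The fact that a perfectly predictive surrogate restores the fully labeled efficiency bound is implicit in the comparison of bounds by \citet{kallus}.

\medskip
\noindent\textbf{Contribution of this paper.}
The theorems are Nakamura's, and the probabilistic tools are standard. My contribution is the reduction in Proposition~\ref{prop:reduction} together with the identity in Equation~\eqref{eq:identity}. With these, the nested estimator with four nuisance functions takes no more work than the ordinary AIPW estimator. The proof of normality involves no functional derivative, no orthogonality check, and no proof that the fitted score converges in $L^2$. It is also independent of the efficiency theorem.

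The argument has two by-products. It removes the assumptions that the fitted surrogacy score is bounded and consistent. It also avoids an invalid step in Appendix~S4.4 of \citet{nakamura}, which uses $\norm{FG}_2\le\norm{F}_2\norm{G}_2$. That inequality fails when $F=G$ is the indicator of an event of probability $1/4$.

\section{Motivating Example: Average Tone within a Party}\label{sec:example}
In the application of \citet{nakamura} to the data of \citet{card}, $Y$ is a congressional speech and $L$ is its tone toward immigrants. Let $A$ indicate that the speaker is a Democrat, and suppose that $\pi=\E[A]$ is known. If every speech were annotated, the average of $AL/\pi$ would estimate the mean tone among Democrats.

Now let each speech be annotated with probability $p$. Set $R=1/p$ for annotated speeches and $R=0$ for the others. Replacing $L$ by a prediction $\hat\mu(Y)$ changes the summand by $-A(L-\hat\mu)/\pi$. SRI compensates by adding $R\hat\rho\,(L-\hat\mu)/\pi$, where $\hat\rho$ estimates $\rho=\E[A\mid Y]$. The net change is
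\[
(R\hat\rho-A)(L-\hat\mu)/\pi .
\]
If $\hat\rho=\rho$, the first factor has mean zero given the text, while the second is a small function of the text. Otherwise there is one more term, which is a product of two estimation errors. Control variables and an unknown $\pi$ add only two terms of the same kind.

\section{The Main Results with Perfect Annotations}\label{sec:main}

\subsection{Assumptions, quantity of interest, and identification}
The data are $n$ independent copies of $O=(T,Y,Z,S,S\tilde L)$. Here $T\in\{0,1\}$ is the predictor of interest, $Y$ is the text, $Z$ contains the control variables, and $S\in\{0,1\}$ indicates whether the annotation $\tilde L$ is available. Write $X=(Y,Z)$, and let $L\in\mathbb{R}$ be the true label. For a fixed $t\in\{0,1\}$, the quantity of interest is
\[
\Psi_t=\E\bigl[\E[L\mid T=t,Z]\bigr].
\]
I take this to be well defined throughout: $\P(T=t\mid Z)>0$ almost surely, and both $L$ and the inner expectation are integrable. The following three assumptions and definition are those of \citet{nakamura}.

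\begin{assumption}[True Coding Rule]\label{as:coding}
$L=g_L(Y)$ for a fixed measurable function $g_L$.
\end{assumption}

\begin{assumption}[Perfect Annotations]\label{as:perfect}
$\tilde L=L$.
\end{assumption}

\begin{assumption}[Annotation Sampling]\label{as:sampling}
$S\indep(T,X)$ and $p:=\P(S=1)>0$.
\end{assumption}

\begin{definition}[Surrogate Representation]\label{def:rep}
A function $W=f(X)$ is a surrogate representation if $X\indep(L,T)\mid W$.
\end{definition}

Fix any such $W$, and put $A=\one\{T=t\}$ and $R=S/p$. The nuisance functions are the outcome model, the surrogacy score, the propensity score, and the nested regression:
\[
\mu=\E[\tilde L\mid W],\qquad \rho=\E[A\mid W],\qquad \pi=\E[A\mid Z],\qquad m=\E[\mu\mid T=t,Z].
\]
The SRI score is
\begin{equation}\label{eq:score}
\phi=\frac{R\rho}{\pi}(\tilde L-\mu)+\frac{A}{\pi}(\mu-m)+m,
\end{equation}
and the influence function proposed by \citet{nakamura} is $\psi_t=\phi-\Psi_t$. The first term of this score turns out to be zero.

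\begin{proposition}[Reduction to Fully Labeled Data]\label{prop:reduction}
Under Assumptions~\ref{as:coding} and~\ref{as:perfect}, almost surely $\mu=L$, $\rho=\E[A\mid X]$, and $m=\E[L\mid T=t,Z]$. Consequently, $\Psi_t=\E[m]$ and
\begin{equation}\label{eq:aipw}
\phi=m+D,\qquad\text{where}\quad D=\frac{A(L-m)}{\pi}\quad\text{satisfies}\quad \E[D\mid Z]=0 .
\end{equation}
\end{proposition}

See Appendix~\ref{pf:reduction} for the proof. Assumption~\ref{as:sampling} gives $\mu=\E[\tilde L\mid W,S=1]$, so $\Psi_t=\E[m]$ is also the identification formula of \citet[Proposition~1]{nakamura}.

\subsection{Estimation and inference}
I begin with efficiency. The model consists of all laws of $O$ allowed by Assumptions~\ref{as:coding}--\ref{as:sampling}, with $g_L$ unknown. A \emph{regular path} through the true law $P$ is a family $P_\epsilon$ in this model with $dP_\epsilon/dP=1+\epsilon h_\epsilon$, where the $h_\epsilon$ are uniformly bounded and converge almost surely to a function $h$ as $\epsilon\to0$. The tangent space is the closed linear span of these $h$ in $L^2(P)$. The efficient influence function is the element $\psi$ of the tangent space such that $\frac{d}{d\epsilon}\Psi_t(P_\epsilon)|_{\epsilon=0}=\E[\psi h]$ on every regular path \citep[Section~25.3]{vdv}.

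\begin{theorem}[Efficient Influence Function]\label{thm:eif}
Suppose that Assumptions~\ref{as:coding}--\ref{as:sampling} hold and that $\psi_t$ is square integrable. Then $\psi_t$ is the efficient influence function of $\Psi_t$.
\end{theorem}

Appendix~\ref{pf:eif} proves this result and explains why a wider class of paths gives the same answer.

To define the estimator, split the sample independently of the data into a fixed number $K$ of folds $I_1,\dots,I_K$. For each $k$, use the observations outside $I_k$, and possibly independent randomization, to fit functions $\hat\mu,\hat\rho$ of $X$ and functions $\hat\pi,\hat m$ of $Z$. Any fitting method is allowed. In the original procedure, $\hat\mu$ and $\hat\rho$ are the two heads of a neural network, each composed with the learned representation. For $i\in I_k$, let $\hat\phi_i$ be the score \eqref{eq:score} evaluated at $O_i$ with these fitted functions. The solution of the SRI estimating equation is
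\[
\hat\Psi_t=\frac1n\sum_{i=1}^n\hat\phi_i .
\]

Let $\E_k$ denote expectation given the partition and everything used to fit the functions for fold $k$. For a function $G$ of a new observation, write $\norm{G}=\E_k[G^2]^{1/2}$. Suppressing $k$, denote the estimation errors by
\[
e_\mu=\mu-\hat\mu,\qquad e_\rho=\rho-\hat\rho,\qquad e_\pi=\pi-\hat\pi,\qquad e_m=m-\hat m .
\]

\begin{assumption}[Regularity Conditions]\label{as:reg}
There is a constant $c>0$ such that, in every fold, the four errors have finite norm and the following hold.
\begin{enumerate}[label=(\alph*)]
\item (Second Moment) $\E[L^2]<\infty$.
\item (Positivity) $\pi,\hat\pi\in[c,1]$ almost surely.
\item (Consistency) $\norm{e_\mu}+\norm{e_\pi}+\norm{e_m}=o_p(1)$.
\item (Product Rates) $\norm{e_\rho}\norm{e_\mu}+\norm{e_\pi}\norm{e_m}=o_p(n^{-1/2})$.
\end{enumerate}
\end{assumption}

Assumption~4 of \citet{nakamura} implies these conditions. It includes (a) and (b), and it requires $\hat\rho\le1$. It also bounds all four root mean squared errors by a sequence $\delta_n\to0$, and the two products in (d) by $n^{-1/2}\delta_n$. If these mean squared errors are conditional on the training data, then (c) and (d) are immediate. If they are averaged over the training data as well, then (c) and (d) follow from Markov's inequality and $\E[\norm{e}\norm{e'}]\le\E[\norm{e}^2]^{1/2}\,\E[\norm{e'}^2]^{1/2}$.

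\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Under Assumptions~\ref{as:coding}--\ref{as:reg}, the variance $\sigma^2=\E[\psi_t^2]$ is finite and
\begin{equation}\label{eq:linear}
\sqrt n\,(\hat\Psi_t-\Psi_t)=\frac1{\sqrt n}\sum_{i=1}^n\psi_t(O_i)+o_p(1)\ \xrightarrow{\ d\ }\ \mathcal N(0,\sigma^2).
\end{equation}
In particular, $\sqrt n\,(\hat\Psi_t-\Psi_t)/\sigma\xrightarrow{d}\mathcal N(0,1)$ whenever $\sigma>0$.
\end{theorem}

The proof, in Appendix~\ref{pf:normal}, rests on the identity
\begin{equation}\label{eq:identity}
\hat\pi\,(\hat\phi-\phi)=(R\hat\rho-A)\,e_\mu+(A-\hat\pi)\,e_m+D\,e_\pi .
\end{equation}
Each term on the right is an estimation error times a factor that has conditional mean zero once its hat is removed. Theorem~\ref{thm:eif} and Equation~\eqref{eq:linear} together say that $\hat\Psi_t$ is asymptotically linear with the efficient influence function, that is, semiparametrically efficient.

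\section{Extension: Noisy Annotations}\label{sec:noisy}
Unbiased noise in the annotations adds only one term to the proof.

\begin{proposition}[Unbiased Noise]\label{prop:noise}
Let $L$ be a function of $X$, and let $\tilde L=L+\xi$ with $\E[\xi\mid X]=0$ and $\E[\xi^2]<\infty$. Suppose that $S\indep(T,X,\xi)$ and $p>0$, and define the nuisance functions with $W=X$. If Assumption~\ref{as:reg} holds, $\hat\rho\in[0,1]$, and $\norm{e_\rho}=o_p(1)$, then Equation~\eqref{eq:linear} holds with $\psi_t=m+D+R\rho\xi/\pi-\Psi_t$.
\end{proposition}

Appendix~\ref{pf:noise} contains the proof. The result covers a random outcome with $\tilde L\indep T\mid X$, by taking $L=\E[\tilde L\mid X]$. It also covers a binary label reported by two coders who are independent given $X$ and whose known error rates depend only on $L$. In that case, the role of $\tilde L$ is played by the surrogate outcome of \citet{nakamura},
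\[
M=\prod_{j=1}^2\frac{\tilde L^{(j)}-u_j}{v_j-u_j},\qquad
u_j=\P(\tilde L^{(j)}=1\mid L=0)<v_j=\P(\tilde L^{(j)}=1\mid L=1),
\]
which satisfies $\E[M\mid X]=L^2=L$.

Theorem~4 of \citet{nakamura} is a separate extension, in which the error rates are estimated at rate $o(n^{-1/4})$. I do not reprove it, because its rate conditions alone do not imply its conclusion; Appendix~\ref{pf:counter} gives an example. For inference with unknown error rates, see \citet{guo} and \citet{egami}.

\section{Conclusion}\label{sec:conclusion}
I have shown that the asymptotic normality of the SRI estimator follows from one algebraic identity, and its efficiency from the classical calculation for a fully observed outcome. The proof also clarifies what the theorem says. By Equation~\eqref{eq:aipw}, the limiting variance depends on neither the representation nor the annotation rate. The whole cost of incomplete annotation lies in the requirement that the coding rule be learned accurately enough for Assumption~\ref{as:reg} to hold.

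\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Theoretical Results}\label{app}

\subsection{Proof of Proposition~\ref{prop:reduction} (Reduction to Fully Labeled Data)}\label{pf:reduction}
\begin{proof}
Since $W$ is a function of $X$, Definition~\ref{def:rep} says that $(L,T)$ has the same conditional law given $W$ as given $X$. Hence $\rho=\E[A\mid X]$ and $\mu=\E[L\mid X]=L$. It follows that $m=\E[L\mid T=t,Z]$, so $\E[A(L-m)\mid Z]=0$. Substituting $\tilde L=\mu=L$ into Equation~\eqref{eq:score} gives Equation~\eqref{eq:aipw}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eif} (Efficient Influence Function)}\label{pf:eif}
\begin{proof}
By Proposition~\ref{prop:reduction}, $m=\E[\phi\mid Z]$ and $D=\phi-m$ are square integrable, and $\psi_t$ is a mean-zero function of $(T,X)$. Every bounded mean-zero function $h(T,X)$ gives a regular path $dP_\epsilon=(1+\epsilon h)\,dP$. Such functions approximate $\psi_t$ in $L^2(P)$, so $\psi_t$ lies in the tangent space.

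Now take any regular path. Because $P_\epsilon\ll P$, the annotated units still have label $g_L(Y)$ under $P_\epsilon$. By Assumption~\ref{as:sampling}, $L=g_L(Y)$ then holds $P_\epsilon$-almost surely for all units. Let $m_\epsilon=\E_{P_\epsilon}[L\mid T=t,Z]$. Bayes' rule and $\E[D\mid Z]=0$ give
\[
m_\epsilon-m
=\frac{\E[A(L-m)(1+\epsilon h_\epsilon)\mid Z]}{\E[A(1+\epsilon h_\epsilon)\mid Z]}
=\frac{\epsilon\,\E[Dh_\epsilon\mid Z]}{1+\epsilon\,\E[h_\epsilon\mid T=t,Z]} .
\]
The last denominator tends to one uniformly. Dominated convergence and $\E[h]=0$ therefore yield
\[
\frac{\Psi_t(P_\epsilon)-\Psi_t(P)}{\epsilon}
=\E[mh_\epsilon]+\E\Bigl[(1+\epsilon h_\epsilon)\,\frac{m_\epsilon-m}{\epsilon}\Bigr]
\longrightarrow\E[(m+D)h]=\E[\psi_t h]. \qedhere
\]
\end{proof}

\begin{remark}
Admitting paths that are only differentiable in quadratic mean does not enlarge the tangent space. Under $P$, the observation $O$ is a function of $(S,T,X)$. By independence, the score of any such path therefore has the form $h_1(S)+h_2(T,X)$ with mean-zero summands. When $h_2$ is bounded, this is the score of the regular path $(1+\epsilon h_1)(1+\epsilon h_2)\,dP$. These scores are dense, so they already determine the efficient influence function.
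\end{remark}

\subsection{Proof of Theorem~\ref{thm:normal} (Asymptotic Normality)}\label{pf:normal}
\begin{proof}
Since $Am=\E[AL\mid T,Z]$, Jensen's inequality gives $c\,\E[m^2]\le\E[Am^2]\le\E[L^2]$. Thus $m$, $D$, and $\phi=m+D$ are square integrable, and $\E[\phi]=\Psi_t$. By the central limit theorem, it is enough to show that, for each of the $K$ folds,
\[
\Delta_k:=\frac1{\sqrt n}\sum_{i\in I_k}(\hat\phi_i-\phi_i)=o_p(1).
\]

\noindent\textbf{STEP 1: The identity.}
Because $\tilde L=\mu=L$, we have $A(\hat\mu-\hat m)=\pi D-Ae_\mu+Ae_m$. Hence
\[
\hat\pi\hat\phi=R\hat\rho\,e_\mu+\pi D-Ae_\mu+Ae_m+\hat\pi\hat m .
\]
Subtracting $\hat\pi\phi=\hat\pi D+\hat\pi m$ gives Equation~\eqref{eq:identity}. Substituting $\hat\rho=\rho-e_\rho$ and $\hat\pi=\pi-e_\pi$ on its right-hand side, we obtain
\begin{equation}\label{eq:UV}
\hat\phi-\phi=
\underbrace{\frac{(R\rho-A)\,e_\mu+(A-\pi)\,e_m+D\,e_\pi}{\hat\pi}}_{U}
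+\underbrace{\frac{e_\pi e_m-R\,e_\rho e_\mu}{\hat\pi}}_{V}.
\end{equation}

\noindent\textbf{STEP 2: The bound.}
Under $\E_k$, the fitted functions are fixed and the observations in $I_k$ are independent copies of $O$. Moreover,
\[
\E[R\rho-A\mid X]=0,\qquad \E[A-\pi\mid Z]=0,\qquad \E[D\mid Z]=0 .
\]
Since $e_\mu$ is a function of $X=(Y,Z)$ and $e_m,e_\pi,\hat\pi$ are functions of $Z$, it follows that $\E_k[U]=0$. The sum $n^{-1/2}\sum_{i\in I_k}U_i$ therefore has conditional second moment at most $\norm{U}^2$. Using $|R\rho-A|\le1/p$, $\E[R\mid X]=1$, and the Cauchy--Schwarz inequality, we get
\begin{align*}
\E_k|\Delta_k|&\le\norm{U}+\sqrt n\,\E_k|V|\\
&\le\frac1c\Bigl\{\frac{\norm{e_\mu}}{p}+\norm{e_m}+\norm{De_\pi}
+\sqrt n\bigl(\norm{e_\pi}\norm{e_m}+\norm{e_\rho}\norm{e_\mu}\bigr)\Bigr\}=:B_k .
\end{align*}
Assumption~\ref{as:reg} states that every term other than $\norm{De_\pi}$ is $o_p(1)$. For that term, $|e_\pi|\le1$ gives
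\begin{equation}\label{eq:trunc}
\norm{De_\pi}\le b\,\norm{e_\pi}+\norm{D\one\{|D|>b\}}\qquad\text{for every }b>0 .
\end{equation}
Letting $n\to\infty$ and then $b\to\infty$ shows that it is $o_p(1)$ as well. Thus $B_k=o_p(1)$, and the conditional Markov inequality gives $\P(|\Delta_k|>\varepsilon)\le\E[\min\{1,B_k/\varepsilon\}]\to0$ for every $\varepsilon>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise} (Unbiased Noise)}\label{pf:noise}
\begin{proof}
Again $\mu=L$ and $\rho=\E[A\mid X]$. The noise adds the square-integrable, mean-zero term $R\xi\rho/\pi$ to $\phi$, and it adds $R\xi\hat\rho/\hat\pi$ to $\hat\phi$. Equation~\eqref{eq:UV} therefore holds with $R\xi w$ added to $U$, where $w=\hat\rho/\hat\pi-\rho/\pi$. This term has mean zero because $w$ is a function of $X$. Furthermore, $|w|\le1/c$ and $\norm{w}\le(\norm{e_\rho}+\norm{e_\pi})/c^2=o_p(1)$. Applying Equation~\eqref{eq:trunc} with $(R\xi,cw)$ in place of $(D,e_\pi)$ gives $\norm{R\xi w}=o_p(1)$. The rest of Step~2 is unchanged.
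\end{proof}

\subsection{An Example with Estimated Coder Error Rates}\label{pf:counter}
Take no control variables and $Y=L\sim\mathrm{Bernoulli}(1/2)$. Let $T$, $\tilde L^{(1)}$, and $\tilde L^{(2)}$ be obtained by flipping $L$ independently with probabilities $1/4$, $1/10$, and $1/10$. Let $S$ be independent of all of them. The independence and accuracy assumptions in Section~4 of \citet{nakamura} hold by construction. The agreement assumption also holds, because for all $l,t\in\{0,1\}$,
\[
\P(\tilde L^{(1)}=\tilde L^{(2)}=l,\ T=t)\ge0.105>0.045=\P(\tilde L^{(1)}=1-l,\ \tilde L^{(2)}=l,\ T=t).
\]

Estimate $v_1=0.9$ by $\hat v_1=0.1+0.8/(1+n^{-1/3})$ and its complement by $1-\hat v_1$, and use the true value of every other nuisance. All estimation errors are then $O(n^{-1/3})=o(n^{-1/4})$, so the regularity conditions in Appendix~S4.8 of that paper hold. The estimated surrogate outcome is $\hat M=(1+n^{-1/3})M$. For $t=1$, the estimator is therefore
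\[
\hat\Psi_1=\frac1n\sum_{i=1}^n\Bigl\{m+D_i+\frac{R_i\rho_i}{\pi}(M_i-L_i)\Bigr\}
+n^{-1/3}\cdot\frac1n\sum_{i=1}^n\frac{R_i\rho_iM_i}{\pi}.
\]
The first average is $\Psi_1+O_p(n^{-1/2})$, and the second converges to $\E[\rho L]/\pi=3/4$. Hence $\sqrt n\,(\hat\Psi_1-\Psi_1)\to\infty$ in probability. This example concerns the stated rate conditions rather than a particular method of estimating the error rates. It has no bearing on Theorems~\ref{thm:eif} and~\ref{thm:normal}.

\end{document}
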